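# Computing Densities at Any Horizon: Conditional Monte Carlo without Mixing for Chains with Bounded Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a time-homogeneous Markov chain whose transition density can be evaluated, with respect to a probability measure that can be sampled. Suppose that the conditional density of each state, given its two neighbors in time, is at most $K$. This paper shows that the distribution at any date $T$, including the long-run distribution, can be sampled to total variation error $\varepsilon$ with a number of density evaluations that is polynomial in $K$ and $\log(1/\varepsilon)$ and independent of $T$. No ergodicity, reversibility or smoothness is assumed. The sampler is built from a weighted conditional Monte Carlo estimator that attains the parametric rate uniformly in $T$. The degree of the polynomial is large. Lower bounds show that the result fails if the chain can only be simulated, or if its transition density is merely bounded.

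Keywords: Conditional Monte Carlo, Markov chains, random grids, metastability

JEL Classification Codes: C15, C63

## 1 Introduction

The predictions of a dynamic stochastic model are summarized by the distribution of its state at a future date or in the long run. These distributions are usually computed by simulating the model forward. When the one-step conditional density is known, averaging it over the simulated states gives an estimate of the density of interest.

Versions of this estimator are due to Gelfand and Smith (1990), Pedersen (1995), and Henderson and Glynn (2001). Braun, Li and Stachurski (2009) unified them as the conditional Monte Carlo density estimator (CMCDE), and proved that it attains the parametric rate under $V$-uniform ergodicity and a moment condition. Their guiding observation is that a researcher who simulates a model knows more than the simulated sample.

In this literature, the extra knowledge is used only in the last step. The chain must still be run to the date of interest, or until it forgets its initial condition. For models with poverty traps, rare crises or persistent regimes, this waiting time can be the dominant cost. With two stable steady states and Gaussian shocks of size $\sigma$, it grows exponentially in $1/\sigma^2$.

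This paper shows that knowledge of the conditional density can eliminate the waiting time. The one assumption concerns three consecutive dates: the density of $X_1$ given $X_0$ and $X_2$ is bounded by $K$. This condition places no limit on persistence. It allows chains that are reducible, periodic or arbitrarily slow to mix, and transition densities that are nowhere continuous.

The main result, theorem 2.3, is that such a chain can be sampled at any date $T\le\infty$, to total variation error $\varepsilon$, from a number of density evaluations polynomial in $K$ and $\log(1/\varepsilon)$. Neither the horizon nor the mixing time enters this number. Feeding the draws into the CMCDE gives the parametric rate at nearly linear cost, at every horizon. To my knowledge, no guarantee of this kind has been available for general state spaces.

The result concerns computational complexity, and the algorithm has not been tuned for practice. The exponent delivered by the proof is large, and $K$ typically grows exponentially with the dimension of the state. Some polynomial dependence on both $K$ and $\log(1/\varepsilon)$ is unavoidable.

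Section 2 describes the method and states the results. Section 3 compares them with earlier work, section 4 gives applications, and section 5 concludes. Proofs are in section 6.

## 2 Conditional Monte Carlo at Long Horizons

This section first explains the idea informally, and then gives the definitions and theorems.

### 2.1 Motivation

Let $q(y\mid x)$ be a transition density with respect to a probability measure $\mu$, and let $q_t$ be the $t$-step density. Given IID draws $Z_1,\dots,Z_n$ from $\mu$, the two-step density can be estimated by

$$q_2(y\mid x)\approx\frac1n\sum_{i=1}^n q(Z_i\mid x)\,q(y\mid Z_i).$$

If no summand can exceed $K$ times its mean, the *relative* standard error is at most $\sqrt{K/n}$, however small $q_2(y\mid x)$ may be. Evaluating the density therefore measures transitions that a simulation would almost never produce.

This suggests running the chain on the points $Z_i$, where distant horizons are reached by matrix powers. Three difficulties arise.

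First, the same grid error recurs in every period, and without mixing it is not forgotten. It turns out not to accumulate. The reason is a bound on the total absolute size of the revisions made to a long-run forecast as the chain evolves.

Second, the estimate is biased. Extrapolation over the grid size makes the bias exponentially small.

Third, an extrapolated estimate can be negative, so it cannot directly serve as an acceptance probability. We need its error to be small relative to $q_T(y\mid x)$ itself. This follows from an inequality comparing $q_T$ with the densities at nearby dates.

### 2.2 Definitions

Let $(\mathbb X,\mathscr X,\mu)$ be a standard Borel probability space. Let $q\colon\mathbb X\times\mathbb X\to\mathbb R_+$ be measurable, with $\int q(y\mid x)\mu(dy)=1$ for all $x$. Write $P(x,dy)=q(y\mid x)\mu(dy)$ and $Pf(x)=\int f(y)P(x,dy)$.

Given an integer $K\ge1$, say that $q$ has *$K$-bounded bridges* if

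$$q(z\mid x)\,q(y\mid z)\le K\,q_2(y\mid x)\qquad\text{for all }x,y,z\in\mathbb X. \tag{B}$$

Integrating (B) shows that, for all $s,t\ge1$,

$$q_t\le K\qquad\text{and}\qquad q_s(z\mid x)\,q_t(y\mid z)\le K\,q_{s+t}(y\mid x). \tag{1}$$

**Example 2.1.** Every chain on $K$ states satisfies (B) when $\mu$ is uniform.

**Example 2.2.** If $q$ satisfies (B), and $\tilde q$ is any transition density with $q/A\le\tilde q\le Aq$, then $\tilde q$ satisfies (B) with constant $\lceil A^4K\rceil$. Thus (B) implies no continuity.

Under (B), define the long-run density by

$$q_\infty(y\mid x)=\lim_{T\to\infty}\frac1T\sum_{t=1}^Tq_t(y\mid x).$$

The limit exists everywhere. Indeed, $\sup|P^tf|\le\sqrt K\|f\|_{L_2(\mu)}$ for $t\ge1$. The mean ergodic theorem for power-bounded operators gives convergence in $L_2(\mu)$ as a function of $x$, and one more application of $P$ makes it uniform. By bounded convergence, $q_\infty(\cdot\mid x)$ is a stationary density. When the chain is ergodic, it is the unique one.

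### 2.3 Main Results

Fix an initial state $x$. Put $Z_0=x$ and draw $Z_1,Z_2,\dots$ independently from $\mu$. For $0\le i\le n$ and $1\le l\le n$, let

$$r_i=\frac1n\sum_{k=1}^nq(Z_k\mid Z_i),\qquad \hat P(i,l)=\frac{q(Z_l\mid Z_i)}{n\,r_i},\qquad \hat P(i,0)=0.$$

On the event $\mathcal G=\{\min_i r_i\ge1/2\}$, define the weighted CMCDE

$$\psi_{T,n}(y)=\sum_{i=0}^n\frac{\hat P^{\,T-1}(0,i)}{r_i}\,q(y\mid Z_i). \tag{2}$$

Off $\mathcal G$, set $\psi_{T,n}=1$. For $T=\infty$, replace $\hat P^{\,T-1}$ by the Cesàro limit of the powers of $\hat P$. In all cases $0\le\psi_{T,n}\le2K$.

In each of the next three theorems, $c$ is a universal constant.

**Theorem 2.1.** *Under (B), for all $x,y\in\mathbb X$, $n\ge1$ and $1\le T\le\infty$,*

$$\mathbb E\,|\psi_{T,n}(y)-q_T(y\mid x)|\le(2K)^c\,n^{-1/2}.$$

The same bound holds for the expected $L_1(\mu)$ error, by integration. Rescaling $\psi_{T,n}$ to have unit mass at most doubles that error.

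To reduce the bias, fix integers $\ell$ and $N$, put $n_k=\lceil N/k^2\rceil$ for $k=1,\dots,\ell$, and define

$$\psi_T^*(y)=\sum_{k=1}^\ell\alpha_k\,\psi_{T,n_k}(y),\qquad \alpha_k=\prod_{i\ne k}\frac{n_k}{n_k-n_i}. \tag{3}$$

Write $u_+$ and $u_-$ for the positive and negative parts of $u$.

**Theorem 2.2.** *Assume (B), and let $\ell\ge1$ and $N\ge(2K\ell)^c$. For all $x,y\in\mathbb X$ and $1\le T\le\infty$, we have $|\psi_T^*(y)|\le8K\ell$ and*

$$|\mathbb E\psi_T^*(y)-q_T(y\mid x)|\le e^{-\ell},\qquad \mathbb E\,\psi_T^*(y)_-\le\{3+q_T(y\mid x)\}\,e^{-\ell}.$$

The estimator can now be used for rejection sampling. Given $\varepsilon\in(0,1/2]$, take $\ell=\lceil\log(6/\varepsilon)\rceil$ and the smallest $N$ allowed by theorem 2.2. Repeat the following trial independently, at most $16K\ell^2$ times:

1. Draw $Y,Z_1,\dots,Z_N$ from $\mu$, and compute $\psi_T^*(Y)$.
2. With probability $\psi_T^*(Y)_+/(8K\ell)$, return $Y$ and stop.

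If every trial fails, return $x$.

**Theorem 2.3.** *Assume (B), and let $x\in\mathbb X$, $1\le T\le\infty$ and $0<\varepsilon\le1/2$. The distribution of the output is within $\varepsilon$ of $q_T(y\mid x)\mu(dy)$ in total variation. The algorithm uses at most*

$$\{2K\log(2/\varepsilon)\}^c$$

*draws from $\mu$ and evaluations of $q$. The number of exact arithmetic operations obeys the same bound when $T=\infty$, and this bound times $1+\log T$ otherwise.*

The theorem supplies the conditioning variables that the ordinary CMCDE needs.

**Corollary 2.1.** *Assume (B) and let $2\le T\le\infty$. Let $X^1,\dots,X^n$ be independent outputs of the algorithm at horizon $T-1$, where $\infty-1=\infty$. Then*

$$\mathbb E\,\Big\|\frac1n\sum_{i=1}^nq(\cdot\mid X^i)-q_T(\cdot\mid x)\Big\|_{L_1(\mu)}\le\sqrt{K/n}+2\varepsilon.$$

To state lower bounds, consider randomized algorithms that learn about the model through adaptively chosen *calls*. A call either evaluates $q$ at a pair of states or simulates one transition from a chosen state. The cost is the worst-case number of calls.

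**Proposition 2.1.** *Let $\mathbb X=[0,1)\times\{0,1\}$ with $\mu$ uniform. Suppose that an algorithm samples from $q_T(\cdot\mid x)$ to total variation error $1/8$ or better, for every $x$ and every model in a given class.*

1. *If the class is given by (B) with $K=2$, only simulation calls are allowed, and $T<\infty$, then the cost is at least $T/4$.*
2. *If the class is given by $q\le2$, and $2\le T<\infty$, then the cost is at least $T/4$.*
3. *If the class is given by (B) with $K\ge32$, $T=\infty$, and the error is at most $\varepsilon\le1/8$, then the cost is at least $2^{-10}K^2\log(1/\varepsilon)$.*

## 3 Related Methods in the Literature

Three strands of earlier work bear on these results.

### 3.1 Look-Ahead Estimation and Exact Sampling

The limit theorems of Stachurski and Martin (2008) and Braun, Li and Stachurski (2009) hold for a fixed chain. In the stationary case the limiting covariance sums autocovariances over all lags, and it is unbounded even over two-state chains. Azaïs, Henry and Péchoux (2026) study the gain from additional look-ahead steps for uniformly ergodic chains on discrete spaces.

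Coupling from the past (Propp and Wilson, 1996) and unbiased equilibrium estimation (Glynn and Rhee, 2014) remove initialization bias. They rely on coupling or regeneration of trajectories, and so inherit the time scale of the chain.

### 3.2 Random Grids

The matrix $\hat P$ is the self-normalized random grid of Rust (1997), a Monte Carlo counterpart of the discretization of Tauchen and Hussey (1991). Related constructions are the stochastic mesh of Broadie and Glasserman (2004) and the weighted mesh of Belomestny and Schoenmakers (2024). The random grid and mesh papers treat control problems, which are not covered here, and their guarantees depend on the horizon or the discount factor. What theorem 2.1 adds is uniformity in the horizon.

Formula (3) is a Richardson extrapolation, or generalized jackknife (Schucany, Gray and Owen, 1971). Spacing the nodes so that the weights stay small is also a known device; see Low, Kliuchnikov and Wiebe (2019). Jacob and Thiery (2015) discuss the general obstacles to making debiased estimators nonnegative.

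### 3.3 Bounds for Slowly Mixing Chains

Standard perturbation bounds multiply the one-step error by a mixing time (Rudolf, Smith and Quiroz, 2024). The closest precedent for avoiding this is O'Cinneide (1993). He showed that small relative errors in a finite transition matrix change the stationary distribution by an amount controlled by the number of states alone. Thiede, Van Koten and Weare (2015) obtain sharp entrywise bounds. Cheng and Weare (2024) show that rare-event statistics of certain finite chains can be estimated from polynomially many transitions. In the present paper, $K$ takes the place of the number of states.

For continuous states, Braverman, Grigo and Rojas (2012) compute invariant measures of noisy maps deterministically. Their running time is polynomial in the inverse error. It improves to polylogarithmic for Gaussian noise when certain integrals of the map can be computed efficiently. Their constants depend on the map and the noise level. Theorem 2.3 returns a sample, which is a weaker output, but it needs only point evaluations and its cost depends on the model only through $K$.

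## 4 Potential Applications

This section verifies (B) for two classes of persistent models.

### 4.1 Threshold Models

Let $\mu$ be uniform on $[0,1]^d$ and let $q>0$. Suppose that the cube is partitioned into boxes with sides of length at least $h$. Suppose also that, for all $x$ and $y$, the maps $z\mapsto\log q(z\mid x)$ and $z\mapsto\log q(y\mid z)$ are $L$-Lipschitz on each box in the norm $|\cdot|_1$. Jumps of any size are allowed between boxes, as when a technology or a policy switches at a threshold.

Integrating over the box that contains $z$ gives

$$q_2(y\mid x)\ge q(z\mid x)\,q(y\mid z)\Big(\int_0^he^{-2Lt}dt\Big)^d.$$

Hence (B) holds with $K=\lceil(h^{-1}+2L)^d\rceil$.

### 4.2 Nonlinear Autoregressions with Small Shocks

Consider the model

$$X_{t+1}=g(X_t)+\sigma W_{t+1},\qquad (W_t)\overset{\text{IID}}{\sim}N(0,I_d).$$

Assume that $g\colon\mathbb R^d\to[-1,1]^d$ is $L$-Lipschitz in $|\cdot|_1$, that $0<\sigma\le1$, and that $X_0\in[-1,1]^d$. If $g$ maps a cube into a concentric cube whose half-width is smaller by $h$, the chance of leaving in one period is at most $2d\,e^{-h^2/2\sigma^2}$. With two such traps, a simulated path needs exponentially long to visit both.

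To apply theorem 2.3, condition each transition on landing in $[-B,B]^d$. This changes each transition by at most $\eta=2d\,e^{-(B-1)^2/2\sigma^2}$ in total variation. The original transitions share a common component of mass $p\ge e^{-Cd/\sigma^2}$, with $C$ universal. The distribution at any date therefore changes by at most $\eta\sum_{t\ge0}(1-p)^t=\eta/p$. This is below $\varepsilon$ when $B$ is a large universal multiple of $\sqrt{d+\log(1/\varepsilon)}$.

The conditioned log density has partial derivatives at most $2B/\sigma^2$ in absolute value, both in the new state and in the mean $g(x)$. After rescaling the cube, section 4.1 gives

$$K\le\{C(1+L)B^2/\sigma^2\}^d.$$

For fixed $d$, the state at any date, or in the stationary regime, can thus be sampled with a number of evaluations of $g$ and of the normal density and distribution function that is polynomial in $L$, $1/\sigma$ and $\log(1/\varepsilon)$.

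## 5 Conclusion

For time-homogeneous chains with bounded bridges, the number of conditional density evaluations needed to sample the future is bounded independently of the horizon and of the persistence of the model. It is polynomial in the bridge constant and in the number of digits of accuracy. The optimal polynomial remains unknown, and there is a wide gap between theorem 2.3 and the lower bound of order $K^2\log(1/\varepsilon)$.

## 6 Technical Appendix

Assume (B) until the proof of proposition 2.1. Below, $C$ is a universal constant and $a$ is a number of the form $(2K)^C$. Both may grow from line to line. Set

$$J=4K,\qquad M=28K.$$

Functions are bounded and measurable, and may be complex. The sup norm and its operator norm are written $\|\cdot\|_\infty$.

The first lemma controls the movement of solutions to the Poisson equation. Its proof starts from a discrete form of Tanaka's formula.

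**Lemma 6.1.** *Let $Q$ be a stochastic kernel whose density satisfies (B). Let $0<\gamma<1$ and $G=\sum_{t\ge0}\gamma^tQ^t$. Given $g$, put $f=g-\gamma Qg$ and $\chi(x)=\int|g(y)-g(x)|\,Q(x,dy)$. Then*

$$G\chi\le\chi+72K\,QG|f|.$$

*Proof.* It suffices to treat real $g$, with 36 in place of 72.

First let $(X_t)$ be a stationary chain with marginal $\pi$, whose kernel $\tilde Q$ satisfies (B). Put $H_t=g(X_t)$, $A=\mathbb E|H_1-H_0|$ and $F=\int|g-\tilde Qg|\,d\pi$. We claim that

$$A\le18KF. \tag{4}$$

For every real $b$,

$$(H_2-b)_+-(H_1-b)_+\ge(H_2-H_1)\mathbb 1\{H_1>b\}+(H_2-b)_+\mathbb 1\{H_1\le b\}.$$

The left side has mean zero. The first term on the right has mean at least $-F/2$, because $g-\tilde Qg$ has $\pi$-mean zero. Applying the same argument to $-g$, we obtain $\mathbb E\,O(b)\le F$, where

$$O(b)=(H_2-b)_+\mathbb 1\{H_1\le b\}+(b-H_2)_+\mathbb 1\{H_1\ge b\}.$$

Let $\xi=(H_2-H_1)_+$ if $H_1\ge H_0$, and $\xi=(H_1-H_2)_+$ otherwise. Conditioning on $(X_0,X_1)$ gives $\mathbb E\xi\ge(A-F)/2$. If $\xi>0$, then $H_1$ lies between $H_0$ and $H_2$. Hence $\xi\le B:=|H_2-H_0|$, and $\mathbb EB\le2A$.

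Draw $X_1'$ as a conditionally independent copy of $X_1$ given $(X_0,X_2)$, and define $H_1'$ and $\xi'$ accordingly. If $\xi\ge\xi'>0$, then $H_1'$ lies between $H_1$ and $H_2$, so that $\xi'=O(H_1')$. By (B), the density of $X_1'$ given $(X_0,X_1,X_2)$ is at most $K$. By symmetry,

$$\mathbb E\min(\xi,\xi')\le2\,\mathbb E\,O(H_1')\le2K\int\mathbb E\,O(g(z))\,\mu(dz)\le2KF.$$

The Cauchy–Schwarz inequality gives

$$\mathbb E[\xi\mid X_0,X_2]^2\le B\int_0^B\mathbb P(\xi>t\mid X_0,X_2)^2dt=B\,\mathbb E[\min(\xi,\xi')\mid X_0,X_2].$$

A second application yields $(\mathbb E\xi)^2\le4KAF$. Thus $(A-F)_+^2\le16KAF$, which implies (4).

Now fix $x$, let $\nu=Q(x,\cdot)$, and take $\tilde Q(v,\cdot)=\gamma Q(v,\cdot)+(1-\gamma)\nu$. This kernel satisfies (B). Indeed, the product of two of its densities is a sum of four terms, each at most $K$ times its integral over the middle state. The distribution $\pi=(1-\gamma)\nu G$ is stationary for $\tilde Q$, and $g-\tilde Qg=f-\int f\,d\pi$. So (4) gives

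$$\gamma\int\chi\,d\pi\le36K\int|f|\,d\pi.$$

Since $\gamma QG\chi=G\chi-\chi$, this is the claim at $x$. □

The next lemma is a resolvent analogue of the theorem of Dmitriev and Dynkin (1946), which confines the eigenvalues of a stochastic matrix to a wedge at 1.

**Lemma 6.2.** *Let $Q$ be a substochastic kernel with $Q(x,\cdot)\le2K\nu$ for all $x$ and some probability measure $\nu$. If $0<|\lambda|<1$ and $|\arg\lambda|\le1/J$, then $\|(I-\lambda Q)^{-1}\|_\infty\le CK^2/|1-\lambda|$.*

*Proof.* Let $\|g\|_\infty=1$, $\eta=\|g-\lambda Qg\|_\infty$ and $\theta=\arg\lambda$. Since $\eta\ge1-|\lambda|$, it suffices to show that $|\theta|\le CK^2\eta$. Assume $\theta\ne0$.

We have $\|g-e^{i\theta}Qg\|_\infty\le2\eta$. After multiplying $g$ by a unit scalar, choose $x$ with $\operatorname{Re}g(x)\ge1-\eta$. Run the chain from $x$, with $g=0$ after killing. For $t\ge1$ we have $\operatorname{Re}\mathbb E\,e^{it\theta}g(X_t)\ge1-3t\eta$, and hence

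$$\mathbb E|g(X_t)-e^{-it\theta}|^2\le6t\eta.$$

Consider the dates $t_j=j\lceil1/(J|\theta|)\rceil\le2/|\theta|$, for $j=1,\dots,J$. The sets $A_j=\{|g-e^{-it_j\theta}|\le1/(4J)\}$ are disjoint, so one of them has $\nu(A_j)\le1/J$. For this $j$, $\mathbb P(X_{t_j}\in A_j)\le1/2$. Therefore $1/(32J^2)\le12\eta/|\theta|$. □

Powers of $P$ will be recovered from $R=R(\lambda)=(I-\lambda P)^{-1}$ by contour integration. Let $\rho(\theta)$ be the distance from $\theta$ to the set $\{2\pi k/m:k\in\mathbb Z,\ 1\le m\le M\}$. Let $\kappa=c_0K^{-3}$, where $c_0>0$ is a small universal constant. For $s\ge3M$, let $\Omega_s$ be the closed region bounded by the curve

$$\Gamma_s:\quad\lambda=\exp\{i\theta+\kappa\rho(\theta)-2/s\},\qquad0\le\theta\le2\pi.$$

The function $\rho$ is 1-Lipschitz, is at most $\pi/M$, and has at most $M^2$ zeros per period. Consequently,

$$\int_0^{2\pi}(1+s\rho)e^{-\kappa s\rho}\,d\theta\le\frac as,\qquad\oint_{\Gamma_s}|\lambda|^{-T}|d\lambda|\le\frac as\quad\text{if }s=\max(T,3M). \tag{5}$$

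The effect of a grid point at $z$ is described by the operator

$$D_zg(x)=q(z\mid x)\{\lambda g(z)-g(x)\}.$$

**Lemma 6.3.** *Let $s\ge3M$, $\beta=e^{-1/s}$ and $G_\beta=\sum_{t\ge0}\beta^tP^t$. Let $\varphi>0$ be bounded above and away from zero, with*

$$\beta P\varphi\le\varphi,\qquad q(z\mid x)\varphi(z)\le KP\varphi(x)\quad\text{for all }x,z.$$

*Write $\|f\|_\varphi=\sup|f|/\varphi$. Then $R$ exists on $\Omega_s$ and $\|R\|_\varphi\le as$. On $\mathcal G$, the same holds for $\hat R=(I-\lambda\hat P)^{-1}$ in the sup norm.*

*Moreover, for each $\lambda\in\Gamma_s$ there is a bounded weight $w\ge1/\varphi$ such that, with $[f]=\sup w|f|$, for all $f$ and $z$,*

$$[q(z\mid\cdot)]\le a\min\{w(z),\|G_\beta q(z\mid\cdot)\|_\varphi\},\qquad\|Rf\|_\varphi\le a[f],\qquad[D_zRf]\le a[f]. \tag{6}$$

*Proof.* **The resolvent.** Since $\|P\|_\varphi\le1/\beta$, the Neumann series handles $|\lambda|\le e^{-2/s}$. For $\lambda\in\Omega_s$ with $|\lambda|\ge e^{-2/s}$, write

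$$\lambda=\beta\lambda_0e^\sigma,\qquad\lambda_0=e^{i\theta-1/s},\qquad0\le\sigma\le\kappa\rho(\theta).$$

By Dirichlet's approximation theorem, some $m\le M$ has $|\arg\lambda_0^m|\le2\pi/M\le1/J$. Also $|\arg\lambda_0^m|\ge\rho(\theta)$. Thus $\delta=|1-\lambda_0^m|/2$ satisfies $\max(\rho,1/s)/4\le\delta<1$.

Put $Q=P^m$. The Doob transform $\beta^mQ(x,dz)\varphi(z)/\varphi(x)$ is substochastic, with density at most $K$. Lemma 6.2 gives $\|(I-\lambda_0^m\beta^mQ)^{-1}\|_\varphi\le CK^2/\delta$. Since $e^{m\sigma}-1\le8M\kappa\delta$, a Neumann series shows, for small $c_0$, that

$$\|(I-\lambda^mQ)^{-1}\|_\varphi\le CK^2/\delta. \tag{7}$$

Now $R=(I-\lambda^mQ)^{-1}\sum_{i<m}\lambda^iP^i$, so $\|R\|_\varphi\le CK^3s$. The argument applies to $\hat P$ with $\varphi=1$, because its rows are at most $2K$ times the uniform distribution on $\{1,\dots,n\}$.

**The weight.** Let $\gamma=(1-\delta)\beta^m$, so that $|\lambda^m-\gamma|\le4\delta$. Put $G=\sum_{t\ge0}\gamma^tQ^t$ and $\mathcal N(f)=\|G|f|\|_\varphi$. For $0\le i\le3m$,

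$$\|f\|_\varphi\le\mathcal N(f)\le\|f\|_\varphi/\delta,\qquad\mathcal N(P^if)\le e\,\mathcal N(f),\qquad\mathcal N(f)\le C\|f\|_\varphi+e\,\mathcal N(P^i|f|). \tag{8}$$

The second bound holds because $P$ commutes with $G$ and $3m\le s$. The third follows from the second by separating the first three terms of $G$. Define

$$w(z)=1/\varphi(z)+\mathcal N(q(z\mid\cdot)).$$

This involves a supremum of a Borel function over one argument, so $w$ is universally measurable, which suffices below. By (B) and (8),

$$w(x)\,q(z\mid x)\le\|q(z\mid\cdot)\|_\varphi+K\mathcal N(Pq(z\mid\cdot))\le CK\,\mathcal N(q(z\mid\cdot)).$$

Since $G\le G_\beta$, this proves the first part of (6). It also gives $[P|f|]\le CK[f]$. Finally, $\|f\|_\varphi\le[f]$, and $\mathcal N(P|f|)\le[f]$ by the definition of $w$. Hence $\mathcal N(f)\le C[f]$.

**The bound on $Rf$.** Let $[f]\le1$, $g=Rf$ and $f_1=\sum_{i<m}\lambda^iP^if$. Then $\mathcal N(f_1)\le CK$ and $g-\lambda^mQg=f_1$. Therefore

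$$g=Gf_1+(\lambda^m-\gamma)(I-\lambda^mQ)^{-1}QGf_1,$$

and (7) gives $\|g\|_\varphi\le CK^3$.

**The bound on $D_zRf$.** We have $g-\gamma Qg=f_1+(\lambda^m-\gamma)Qg$, so $\mathcal N(g-\gamma Qg)\le CK^3$. By (1), lemma 6.1 applies to $Q$. It yields $\mathcal N(\chi)\le CK^4$.

Let $\chi_2(x)=\int|g(y)-P^2g(x)|\,P^2(x,dy)$. Then $\|\chi_2\|_\varphi\le CK^3$. For any state $v$, we have $\chi_2(x)\le2\int|g(y)-g(v)|\,P^2(x,dy)$. So (1) gives

$$\chi_2(x)\,q_{3m-2}(x\mid v)\le2K\int|g(y)-g(v)|\,Q^3(v,dy)\le2K(\chi+Q\chi+Q^2\chi)(v).$$

Apply the last part of (8), with $i=3m-3$, to the function $v\mapsto\chi_2(x)q(x\mid v)$. Since $\|q(x\mid\cdot)\|_\varphi\le eK/\varphi(x)$, we obtain

$$[\chi_2]\le CK\|\chi_2\|_\varphi+CK\mathcal N(\chi)\le CK^5.$$

The equation $g=f+\lambda Pg$ implies

$$\lambda g(z)-g(x)=\lambda f(z)-f(x)-\lambda Pf(x)+\lambda^2\{Pg(z)-P^2g(x)\}.$$

Multiplying by $q(z\mid x)$, and using (B) on the last term,

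$$|D_zg(x)|\le C\{q(z\mid x)|f(z)|+K|f(x)|+KP|f|(x)+K\chi_2(x)\}.$$

Each term has been bounded above, and $[D_zg]\le CK^6$ follows. □

For $\mathbf z=(z_1,\dots,z_j)$, define kernels $\Phi_{T,j}$ by the power series

$$\big(RD_{z_1}R\cdots D_{z_j}R\,q(y\mid\cdot)\big)(x)=\sum_{T\ge1}\lambda^{T-1}\,\Phi_{T,j}(y\mid x;\mathbf z). \tag{9}$$

In particular, $\Phi_{T,0}=q_T$. Expanding (9) expresses $\Phi_{T,j}$ as a sum of integrals of $\prod_{t=1}^Tq(x_t\mid x_{t-1})$, with $x_0=x$ and $x_T=y$. In each term, every $z_i$ does one of two things:

- It *pins* a date $0<t<T$, so that $x_t$ equals $z_i$ and is not integrated.
- It contributes a factor $-q(z_i\mid x_t)$ at a date $0\le t<T$.

The $z_i$ act in chronological order, and a pin precedes any factors at its date. Each such arrangement occurs once.

**Lemma 6.4.** *For all $T<\infty$, we have $|\Phi_{T,j}|\le(2KT)^jq_T$ and $|\Phi_{T,j}|\le a^{j+1}$. If $j\ge1$ and $T\ge3MJ$, then for every $m\le J$,*

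$$|\Phi_{T,j}(y\mid x;\mathbf z)|\le a^j\sum_{t\ge1,\ t\equiv T\ (\mathrm{mod}\ m)}\frac{e^{-t/T}}T\,q_t(y\mid x). \tag{10}$$

*Proof.* There are at most $(2T)^j$ arrangements. By (1), each contributes at most $K^jq_T$ in absolute value. This gives the first bound. The second follows from the first when $T<3MJ$, and from (10) otherwise.

To prove (10) for $m=1$, take $s=T$ and $\varphi=\eta+G_\beta q(y\mid\cdot)$, with $\eta>0$. By (1), this $\varphi$ meets the conditions of lemma 6.3. Then (6) gives $[q(y\mid\cdot)]\le a$, and bounds the left side of (9) by $a^{j+2}\varphi(x)$ on $\Gamma_T$. Apply Cauchy's formula and (5), and let $\eta\to0$.

For general $m$, attach a counter to the chain. On $\mathbb X\times\mathbb Z_m$, with the uniform distribution on $\mathbb Z_m$, use the density

$$\bar q\big((y,i')\mid(x,i)\big)=m\,\mathbb 1\{i'=i+1\}\,q(y\mid x).$$

It satisfies (B) with constant $mK\le4K^2$. Consider its kernel $\bar\Phi_{T,j}$ from $(x,0)$ to $(y,T\bmod m)$. Averaging over the counters attached to $z_1,\dots,z_j$ gives $m\Phi_{T,j}(y\mid x;\mathbf z)$, term by term. The $t$-step density between these two states is $m\mathbb 1\{t\equiv T\}q_t(y\mid x)$. So the case already proved, applied to $\bar q$, gives (10). □

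Let $\zeta=n^{-1}\sum_{k=1}^n(\delta_{Z_k}-\mu)$. The next lemma is a standard moment calculation for $V$-statistics.

**Lemma 6.5.** *Let $j\ge1$, $|\Phi|\le1$, $0\le i,l\le n$, and $V=\int\Phi(\mathbf z;Z_i,Z_l)\,\zeta^{\otimes j}(d\mathbf z)$. For even $p\ge2$,*

$$\mathbb E|V|^p\le(Cjp/n)^{jp/2}.$$

*If $\Phi$ depends only on $\mathbf z$, then $\mathbb EV$ is a polynomial in $1/n$, of degree less than $j$, with no constant term.*

*Proof.* Put $h=jp$. If $h>n$, use $|V|\le2^j$. Otherwise, expand $|V|^p$ as a sum over $h$-tuples of sample indices. Each term is at most $(2/n)^h$ in absolute value. Its mean vanishes if an index other than $i,l$ occurs exactly once. At most $\binom n{h/2}(h/2+2)^h\le(Cnh)^{h/2}$ tuples remain.

For the last claim, group the $j$-tuples by their pattern of equal indices. Only patterns with $k$ classes, where $1\le k\le j/2$, contribute. Each contributes a constant times $n(n-1)\cdots(n-k+1)/n^j$. □

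**Lemma 6.6.** *Let $V_{j,n}=\int\Phi_{T,j}(y\mid x;\mathbf z)\,\zeta^{\otimes j}(d\mathbf z)$, with $V_{0,n}=q_T(y\mid x)$. For all $T<\infty$ and $\ell,n\ge1$,*

$$\mathbb E\Big|\psi_{T,n}(y)-\sum_{j<\ell}V_{j,n}\Big|\le(a\ell/n)^{\ell/2}.$$

*Proof.* Use lemma 6.3 with $\varphi=1$ and $s=\max(T,3M)$. Put $D=\int D_z\,\zeta(dz)$. Identify a function with its vector of values at $Z_0,\dots,Z_n$. On $\mathcal G$, define $Hu=\hat R(u/r)$, where the division is entrywise.

On the grid we have $r\,(I-\lambda\hat P)g=(I-\lambda P-D)g$. Taking $g=Rf$ gives $Hf=Rf+HDRf$. Iteration yields

$$Hf-\sum_{j<\ell}R(DR)^jf=H(DR)^\ell f. \tag{11}$$

Take $f=q(y\mid\cdot)$, and let $E(\lambda)$ be the entry of (11) at index 0. This function is analytic on a neighborhood of $\Omega_s$. Its coefficient of $\lambda^{T-1}$ is the error to be bounded.

Fix $\lambda\in\Gamma_s$, with its weight $w\ge1$. By (6), $[f]\le as$. Bounding the *left* side of (11) by lemma 6.3, we find that

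$$|E(\lambda)|\le a^\ell s\qquad\text{on }\mathcal G. \tag{12}$$

To bound the right side, let $\Theta=\max_{1\le l\le n}|(Hq(Z_l\mid\cdot))_0|/w(Z_l)$, which is finite. From $\hat R=I+\lambda\hat R\hat P$,

$$(Hu)_0=\frac{u_0}{r_0}+\frac\lambda n\sum_{l=1}^n\frac{u_l}{r_l}\,(Hq(Z_l\mid\cdot))_0.$$

Hence

$$|(Hu)_0|\le2|u_0|+\frac{4\Theta}n\sum_{l=1}^nw(Z_l)|u_l|. \tag{13}$$

Let $\mathcal E$ be the event that

$$w(Z_i)\,\big|(DR\,q(Z_l\mid\cdot))(Z_i)\big|\le w(Z_l)/8\qquad\text{for all }0\le i\le n,\ 1\le l\le n.$$

On $\mathcal G\cap\mathcal E$, apply $H=R+HDR$ to each $q(Z_l\mid\cdot)$. By (6) and (13), $\Theta\le a+1/4+\Theta/2$. Thus $\Theta\le a$, after enlarging $a$. Now use (13) with $u=(DR)^\ell f$. By (6) and lemma 6.5 with $p=2$,

$$\mathbb E\,|E(\lambda)|\,\mathbb 1_{\mathcal G\cap\mathcal E}\le s\,(a\ell/n)^{\ell/2}. \tag{14}$$

If $\mathcal G\cap\mathcal E$ fails, then one of at most $(n+1)^2$ integrals against $\zeta$ exceeds $1/8$ in absolute value. These are $r_i-1=\int q(z\mid Z_i)\zeta(dz)$ and the integrals defining $\mathcal E$, divided by $w(Z_l)$. By (6), all the integrands are bounded by $a$. Lemma 6.5 with $p=2\ell+4$ bounds the probability of failure by $(a\ell/n)^\ell$. A probability is at most its square root, so it is also bounded by $(a\ell/n)^{\ell/2}$.

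Together with (12) and (14), this gives $\mathbb E|E(\lambda)|\mathbb 1_{\mathcal G}\le s(a\ell/n)^{\ell/2}$ for every $\lambda\in\Gamma_s$. Cauchy's formula, Fubini's theorem and (5) give the required bound on $\mathcal G$. Off $\mathcal G$, the error is at most $a^\ell$ by lemma 6.4, and the probability bound applies again. □

*Proof of theorem 2.1.* For finite $T$, take $\ell=1$ in lemma 6.6. For $T=\infty$, average over $T$ and use bounded convergence. □

Controlling the negative part of $\psi_T^*$ requires a comparison between densities at nearby dates. The coin tosses in the following proof adapt the binomial smoothing argument behind the zero–two law of Ornstein and Sucheston (1970).

**Lemma 6.7.** *There is an integer $a_0$, with $2\le a_0\le(2K)^C$, such that for all integers $U,\ell\ge1$,*

$$q_U\le a_0\ell\sum_{m=1}^Jq_U^{[m]}+e^{-\ell},\qquad\text{where}\quad q_U^{[m]}=\min\Big\{q_{U+\Delta}:\Delta\in m\mathbb Z,\ |\Delta|\le\frac U{a_0\ell}\Big\}.$$

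*Proof.* **Step 1.** Let $S_m=(I+P^m)/2$. We show that there are integers $k,a_1\le a$ such that

$$\|(P^\Delta-I)S_m^kP^u\|_\infty\le\frac1{2K}\qquad\text{if }m\le J,\ u\ge a_1,\ \Delta\in m\mathbb Z,\ 0\le\Delta\le u/a_1. \tag{15}$$

Suppose that $u\ge\max(3M,kM,\Delta)$. The operator in (15) equals

$$\frac1{2\pi i}\oint_{\Gamma_u}(\lambda^{-\Delta}-1)\Big(\frac{1+\lambda^{-m}}2\Big)^k\lambda^{-u-1}R(\lambda)\,d\lambda.$$

Each of the first two factors is bounded by $C$. Let $\omega$ be a root of unity of order at most $M$ at angular distance $\rho=\rho(\theta)$ from $\lambda$. There are three cases.

- If $\omega^m=1$, the first factor is at most $C\Delta(\rho+1/u)$.
- If $\omega^m\ne1$ and $\rho\le M^{-2}$, then $|\arg\lambda^m|\ge1/M$. The second factor is then at most $Ce^{-k/(CM^2)}$.
- If $\rho>M^{-2}$, their product is at most $CM^2\rho$.

By (5) and $\|R\|_\infty\le au$, the norm in (15) is at most $a\{(\Delta+M^2)/u+e^{-k/(CM^2)}\}$. Choosing first $k$ and then $a_1$ proves (15).

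**Step 2.** For $u\ge1$, let

$$W_m=\min\{q_{u+\Delta}:\Delta\in m\mathbb Z,\ |\Delta|\le u/a_2\},\qquad W=\max_{m\le J}W_m.$$

We show that, for a suitable $a_2\le a$,

$$\int W(y\mid x)\,\mu(dy)\ge\frac1{4J}\qquad\text{for all }x\text{ and }u. \tag{16}$$

If $u<a_2$, then $W=q_u$. So assume $u\ge a_2$.

We have $\sum_{i\le J}q_i\le K+\sum_{i<i'\le J}\min(q_i,q_{i'})$. Integration shows that, for each $z$, there are $1\le i(z)<i(z)+m(z)\le J$ with

$$\int\min\{q_{i(z)}(y\mid z),\,q_{i(z)+m(z)}(y\mid z)\}\,\mu(dy)\ge1/J.$$

Take the first such pair, so that the choice is measurable.

Run the chain from $x$ for $8J^2k$ rounds. In a round starting at $z$, toss a fair coin $\epsilon\in\{0,1\}$ and take $i(z)+\epsilon m(z)$ steps, ending at $z'$. Then *mark* the round with probability

$$\frac{\min\{q_{i(z)}(z'\mid z),\,q_{i(z)+m(z)}(z'\mid z)\}}{q_{i(z)+\epsilon m(z)}(z'\mid z)}.$$

Each round is marked with conditional probability at least $1/J$. By comparison with a binomial variable and Chebyshev's inequality, at least $Jk$ rounds are marked with probability at least $1/2$. So for some fixed $m\le J$, the event $A$ that at least $k$ marked rounds have $m(z)=m$ satisfies $\mathbb P(A)\ge1/(2J)$.

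On $A$, select the first $k$ such rounds. Condition on all round endpoints, all marks, and the coins of the unselected rounds. The likelihood of a marked round does not depend on its coin. The selected coins therefore remain independent and fair.

Let $Y$ be the final state. Let $\tau\le8J^3k$ be the total duration that results when all selected coins equal 1. If $a_2$ is large enough and $|\Delta|\le u/a_2$, the strong Markov property gives

$$q_{u+\Delta}(y\mid x)\ge\mathbb E\Big[\mathbb 1_A\,\big(S_m^kP^{u+\Delta-\tau-1}q(y\mid\cdot)\big)(Y)\Big].$$

For large enough $a_2\le a$, (15) and $q\le K$ now imply

$$W_m(y\mid x)\ge\mathbb E\Big[\mathbb 1_A\Big\{\big(S_m^kP^{u-\tau-1}q(y\mid\cdot)\big)(Y)-\tfrac12\Big\}\Big].$$

The right side integrates over $y$ to $\mathbb P(A)/2$. This proves (16).

**Step 3.** Let $L=\lceil4J(\ell+\log K)\rceil$. Choose $a_0$, independent of $\ell$, so that $a_0\ell\ge2La_2$. If $U<2L$, then $q_U^{[m]}=q_U$ and the lemma is trivial.

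Otherwise put $u=\lfloor(U-1)/L\rfloor\ge U/(2L)$. Regard $W\le q_u$ as a kernel. Then

$$P^U=\sum_{i=0}^{L-1}(P^u-W)^i\,W\,P^{U-(i+1)u}+(P^u-W)^LP^{U-Lu}.$$

By (16), the last term has density at most $K(1-1/(4J))^L\le e^{-\ell}$. In the sum, bound $P^u-W$ by $P^u$, and $W$ by $\sum_mW_m$. The density of $P^{iu}W_mP^{U-(i+1)u}$ is at most $q_{U+\Delta}$ for every $\Delta\in m\mathbb Z$ with $|\Delta|\le u/a_2$. It is therefore at most $q_U^{[m]}$. □

**Lemma 6.8.** *For $T<\infty$ and $1\le j\le\ell$,*

$$|\Phi_{T,j}(y\mid x;\mathbf z)|\le(2K\ell)^{Cj}\{q_T(y\mid x)+e^{-\ell}\}.$$

*Proof.* Put $L=16a_0\ell^4$. If $T<3MJL$, use the first bound in lemma 6.4. Otherwise divide the $T$ steps into $L$ consecutive blocks of nearly equal length. Their lengths $s_b$ lie in $[T/(2L),2T/L]$ and are at least $3MJ$.

In the expansion following (9), each $z_i$ either acts within a block or pins a junction between two blocks. A factor at a junction date is assigned to the later block. There are at most $(2L)^j$ allocations of the $z_i$ to blocks and junctions. The terms with a given allocation sum to a product of block kernels $\Phi_{s_b,j_b}$, integrated over the unpinned junctions. Call block $b$ *touched* if $j_b\ge1$.

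We use two facts about such products, which have at most $j$ pinned junctions.

(i) If every factor is a transition density bounded by $K$, the result is at most $K^{j+1}$. The constant 1 is such a density.

(ii) If the factors are $q_{t_1},q_{t_2},\dots$, the result is at most $K^jq_{t_1+t_2+\cdots}(y\mid x)$, by (1).

Fix an allocation. Removing the touched blocks and cutting at the pinned junctions leaves at least $L-j$ blocks, in at most $j+1$ runs. Some run therefore has at least $L/(4\ell)$ blocks, and total length $U\ge T/(8\ell)$. Its kernels compose to $q_U$, which we bound by lemma 6.7.

For the term $e^{-\ell}$ in that lemma, bound each touched block by (10) with $m=1$. The weights $e^{-t/s_b}/s_b$ sum to at most 1. By (i), the contribution is at most $a^jK^{j+1}e^{-\ell}$.

For the term $q_U^{[m]}$, bound each touched block by (10) *with the same $m$*. This gives $a^j$ times a weighted sum over new lengths $t_b\equiv s_b\pmod m$, with total weight at most 1. The choices with some $t_b>\ell s_b$ have total weight at most $je^{-\ell}$. For these, use $q_U^{[m]}\le q_U$ and (i).

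For every other choice, $\Delta=\sum_{b\text{ touched}}(s_b-t_b)$ is a multiple of $m$, and

$$|\Delta|\le2\ell^2T/L\le U/(a_0\ell).$$

Hence $q_U^{[m]}\le q_{U+\Delta}$. After this replacement, the lengths again sum to $T$. By (ii), the product is at most $K^jq_T(y\mid x)$.

Adding the contributions,

$$|\Phi_{T,j}|\le(2La)^j\Big\{K^{j+1}e^{-\ell}+a_0\ell J\big(K^jq_T+jK^{j+1}e^{-\ell}\big)\Big\},$$

which has the stated form. □

*Proof of theorem 2.2.* The $\alpha_k$ are the Lagrange weights that evaluate a polynomial at 0 from its values at the nodes $1/n_k$. Hence $\sum_k\alpha_k=1$, and $\sum_k\alpha_kn_k^{-j}=0$ for $1\le j<\ell$.

If $n_k$ were exactly $N/k^2$, we would have

$$|\alpha_k|=\prod_{i\ne k}\frac1{|1-k^2/i^2|}=\frac{2(\ell!)^2}{(\ell-k)!\,(\ell+k)!}\le2.$$

Rounding changes $n_i/n_k$ by a relative amount at most $\ell^2/N$. It therefore changes $1-n_i/n_k$ by a relative amount at most $\ell^3/N$. For $N\ge2\ell^4$, the nodes are distinct and $|\alpha_k|\le4$. Thus $|\psi_T^*|\le8K\ell$.

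Let $T<\infty$. By lemma 6.6, $\psi_T^*(y)=q_T(y\mid x)+V+E$, where

$$V=\sum_{k=1}^\ell\alpha_k\sum_{1\le j<\ell}V_{j,n_k},\qquad\mathbb E|E|\le4\ell\,(a\ell^3/N)^{\ell/2}\le e^{-\ell},$$

provided that $c$ is large. By lemma 6.5 and the identities for the weights, $\mathbb EV=0$. This proves the bound on the bias.

Put $A=q_T(y\mid x)+e^{-\ell}$. Lemmas 6.5 and 6.8, with Minkowski's inequality, give

$$(\mathbb E|V|^{2\ell})^{1/(2\ell)}\le4\ell A\sum_{j\ge1}\{(2K\ell)^C/N\}^{j/2}\le A/e,$$

again for large $c$. Therefore $\mathbb E(|V|-A)_+\le A^{1-2\ell}\,\mathbb E|V|^{2\ell}\le Ae^{-2\ell}$. The bound on the negative part now follows from

$$\psi_T^*(y)_-\le e^{-\ell}+(|V|-A)_++|E|.$$

The negative part is convex, so all the bounds survive averaging over $T$. Bounded convergence extends them to $T=\infty$. □

*Proof of theorem 2.3.* Let $h(y)=\mathbb E\,\psi_T^*(y)_+$. By theorem 2.2, $\int|h(y)-q_T(y\mid x)|\,\mu(dy)\le5e^{-\ell}$. An accepted draw has density $h/\int h\,d\mu$, which is within $5e^{-\ell}$ of the target in total variation.

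Since $\ell\ge3$, we have $\int h\,d\mu\ge1/2$. Each trial thus succeeds with probability at least $1/(16K\ell)$, and all trials fail with probability at most $e^{-\ell}$. The total error is at most $6e^{-\ell}\le\varepsilon$.

A trial uses $N+1$ draws from $\mu$ and $(N+1)^2$ evaluations of $q$. For finite $T$, repeated squaring computes the $\ell$ matrix powers in $O(\ell N^3(1+\log T))$ operations. For $T=\infty$, the Cesàro limit is the projection onto the null space of $I-\hat P$ along its range. Gaussian elimination computes it in $O(N^3)$ operations. □

*Proof of corollary 2.1.* Let $h(y)=\mathbb E\,q(y\mid X^1)$. Then $h$ is a density within $2\varepsilon$ of $q_T(\cdot\mid x)$ in $L_1(\mu)$. The estimator has variance at most $Kh(y)/n$ at $y$, and $\int\sqrt h\,d\mu\le1$. □

*Proof of proposition 2.1.* Call the second coordinate of the state its *regime*, and start from $x=(0,0)$. For Borel sets $A,A'\subset[0,1)$ and $\eta\in[0,1]$, define a model as follows. In each period the first coordinate $u$ is replaced by an independent uniform draw $u'$. If the regime is 0, $u\in A$ and $u'\in A'$, then the regime switches to 1 with probability $\eta$. Otherwise it is unchanged.

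All these models have $q\le2$. The *null model*, with $\eta=0$, stays in regime 0 and satisfies (B) with $K=2$.

For part 1, take $A=A'=[0,1)$ and $\eta=1/T$. The density depends only on the regimes, so (B) holds with $K=2$. At date $T$, regime 1 has probability at least $1/2$. Runs of $N$ simulation calls under this model and the null model can be coupled to agree, except with probability $N/T$. Hence $N/T\ge1/2-2/8$.

For part 2, take $A'=[0,1)$ and $\eta=1$. Let $A$ be chosen uniformly from the $T$ intervals $(i/T,(i+1)/T)$. At date $T$, regime 1 has probability $1-(1-1/T)^{T-1}\ge1/2$. A call can distinguish this model from the null model only if its conditioning state has first coordinate in $A$. A run of $N$ calls under the null model makes such a call with probability at most $N/T$. Again $N\ge T/4$.

For part 3, put $p=16/K\le1/2$ and take $0<\eta\le1/2$. Divide $[0,1)$ into $n$ equal cells. Place each cell in $A$ with probability $p$, and in $A'$ with probability $p$, all independently. With probability tending to one as $n\to\infty$, both sets have length at least $p/2$.

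On that event, consider the function $z\mapsto q(z\mid v)q(y\mid z)$ on either regime. If it is not identically zero there, it is at least a quarter of its maximum on a set of $\mu$-measure at least $p/4$. So (B) holds with constant $16/p=K$. Moreover, the long-run distribution is concentrated on regime 1.

Fix a run of at most $N$ calls under the null model. An evaluation has the same answer in both models unless its pair of first coordinates lies in $A\times A'$. Harris's (1960) inequality states that decreasing events of independent Bernoulli variables are positively correlated. Hence all the evaluations avoid $A\times A'$ with probability at least $(1-p^2)^N$. The simulation calls can be coupled to agree, except with probability $N\eta$.

Under the null model, the output is in regime 0 with probability at least $1-\varepsilon$. Letting $n\to\infty$ and $\eta\to0$, we obtain

$$\varepsilon\ge(1-\varepsilon)(1-p^2)^N\ge(1-\varepsilon)e^{-2p^2N}.$$

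Thus $N\ge\log(1/\varepsilon)/(4p^2)=2^{-10}K^2\log(1/\varepsilon)$. □

## References

[1] Azaïs, R., B. Henry and H. Péchoux (2026): "Mean Squared Error Reduction of (Plug-in) Look-Ahead Estimators for Markov Chains," arXiv:2610.04069.

[2] Belomestny, D. and J. Schoenmakers (2024): "Weighted Mesh Algorithms for General Markov Decision Processes: Convergence and Tractability," arXiv:2407.00388.

[3] Braun, R. A., H. Li and J. Stachurski (2009): "Computing Densities: A Conditional Monte Carlo Estimator," CIRJE-F-678, University of Tokyo.

[4] Braverman, M., A. Grigo and C. Rojas (2012): "Noise vs Computational Intractability in Dynamics," arXiv:1201.0488.

[5] Broadie, M. and P. Glasserman (2004): "A Stochastic Mesh Method for Pricing High-Dimensional American Options," *Journal of Computational Finance*, 7 (4), 35–72.

[6] Cheng, X. and J. Weare (2024): "The Surprising Efficiency of Temporal Difference Learning for Rare Event Prediction," *Advances in Neural Information Processing Systems*, 37.

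[7] Dmitriev, N. and E. Dynkin (1946): "On Characteristic Roots of Stochastic Matrices," *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 10, 167–184.

[8] Gelfand, A. E. and A. F. M. Smith (1990): "Sampling-Based Approaches to Calculating Marginal Densities," *Journal of the American Statistical Association*, 85, 398–409.

[9] Glynn, P. W. and C.-H. Rhee (2014): "Exact Estimation for Markov Chain Equilibrium Expectations," *Journal of Applied Probability*, 51A, 377–389.

[10] Harris, T. E. (1960): "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

[11] Henderson, S. G. and P. W. Glynn (2001): "Computing Densities for Markov Chains via Simulation," *Mathematics of Operations Research*, 26, 375–400.

[12] Jacob, P. E. and A. H. Thiery (2015): "On Nonnegative Unbiased Estimators," *Annals of Statistics*, 43, 769–784.

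[13] Low, G. H., V. Kliuchnikov and N. Wiebe (2019): "Well-Conditioned Multiproduct Hamiltonian Simulation," arXiv:1907.11679.

[14] O'Cinneide, C. A. (1993): "Entrywise Perturbation Theory and Error Analysis for Markov Chains," *Numerische Mathematik*, 65, 109–120.

[15] Ornstein, D. and L. Sucheston (1970): "An Operator Theorem on $L_1$ Convergence to Zero with Applications to Markov Kernels," *Annals of Mathematical Statistics*, 41, 1631–1639.

[16] Pedersen, A. R. (1995): "A New Approach to Maximum Likelihood Estimation for Stochastic Differential Equations Based on Discrete Observations," *Scandinavian Journal of Statistics*, 22, 55–71.

[17] Propp, J. G. and D. B. Wilson (1996): "Exact Sampling with Coupled Markov Chains and Applications to Statistical Mechanics," *Random Structures and Algorithms*, 9, 223–252.

[18] Rudolf, D., A. Smith and M. Quiroz (2024): "Perturbations of Markov Chains," arXiv:2404.10251.

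[19] Rust, J. (1997): "Using Randomization to Break the Curse of Dimensionality," *Econometrica*, 65, 487–516.

[20] Schucany, W. R., H. L. Gray and D. B. Owen (1971): "On Bias Reduction in Estimation," *Journal of the American Statistical Association*, 66, 524–533.

[21] Stachurski, J. and V. Martin (2008): "Computing the Distributions of Economic Models via Simulation," *Econometrica*, 76, 443–450.

[22] Tauchen, G. and R. Hussey (1991): "Quadrature-Based Methods for Obtaining Approximate Solutions to Nonlinear Asset Pricing Models," *Econometrica*, 59, 371–396.

[23] Thiede, E., B. Van Koten and J. Weare (2015): "Sharp Entrywise Perturbation Bounds for Markov Chains," *SIAM Journal on Matrix Analysis and Applications*, 36, 917–941.
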